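# CONVERGENCE OF MARKOV CHAINS IN A MIXED RELATIVE SUPREMUM NORM BETWEEN INTERLACED SETS OF TIMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT The law of a stationary Markov chain is perturbed on a finite set $S$ of times, and the relative error is measured on a finite set $T$ at distance at least $n$. The two sets may alternate any number of times. Our norm takes the supremum over one uninterrupted block of times and the conditional mean square over the others. For a single time it is the relative supremum norm. For every chain on a standard Borel space, the best contraction constant lies between $\delta_n/2$ and $40\delta_n$, where $\delta_n$ is the larger of the $n$-step Dobrushin coefficients of the chain and its time reversal. Consequently the strong Doeblin condition $P^s(x,\cdot)\ge a_s\pi$ gives the rate $(1-a_s)^{1/s}$ uniformly in $S$ and $T$. It is also necessary for this convergence, with no assumption of detailed balance. The supremum cannot be extended to two blocks, and no higher moment can replace the mean square without a loss of rate.

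MATHEMATICS SUBJECT CLASSIFICATION 60J05, 60J10, 65C05

KEY WORDS Markov chain, relative supremum norm, strong Doeblin condition, interlaced sets.

## 1. INTRODUCTION

The relative error of a Markov chain determines how well it reproduces the probabilities of rare events. Holden (2000), Theorem 1, bounds this error in the supremum norm. Under the strong Doeblin condition $P^s(x,\cdot)\ge a_s\pi$, a bounded error at time 0 shrinks by the factor $1-a_s$ every $s$ steps. Under detailed balance the condition is also necessary for convergence.

This paper extends both statements to an error $R_S$ introduced on any finite set $S$ of times and measured, as $R_T$, on any finite set $T$ at distance at least $n$. Such errors arise when a stationary path is reweighted by observations made at the times in $S$. Let $B$ be a block of $T$, that is, a maximal part of $T$ not interrupted by $S$. Theorem 1 implies that
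$$\operatorname{ess\,sup}\ E[R_T^2\mid X_B]^{1/2}\le 40\,\delta_n\|R_S\|_\infty .$$
Here $\delta_n\le(1-a_s)^{\lfloor n/s\rfloor}$ is a coefficient that involves only two times. The constant does not depend on the chain or on how often $S$ and $T$ alternate. For every chain the best constant, taken over all such sets, is of order $\delta_n$. The strong Doeblin condition is then necessary and sufficient for convergence, whether or not the chain is reversible.

If $T$ is a single block, the left side is the relative supremum norm. In general it controls relative probabilities however rare the event observed on $B$ is; see Corollary 1. Some averaging is unavoidable. Decay of the full supremum, uniformly over interlaced sets, forces a stationary sequence to be $m$-dependent (Bradley 2005, Theorem 2.1).

The theory for two single times is essentially known. Tough (2022) obtains $L^\infty$ convergence from a Dobrushin condition on the reversed chain, and a lower bound by $\pi$ from conditions in both directions. The reversible form of that lower bound goes back to Aldous and Diaconis (1987). Horowitz (1972) and Lotz (1985) show how strong convergence on $L^\infty$ leads to uniform convergence.

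For interlaced sets the closest work is Bradley (1997), who derives exponential decay of the unconditional mean square from the strong Doeblin condition. Peyre (2010) develops a martingale method for mean square bounds, and we use it below. Such bounds say nothing conditionally on a rare state, so they do not contain the relative supremum norm. The contribution here is the conditional bound, with no loss in the order $\delta_n$.

## 2. A general Markov chain

Let $P$ be a Markov kernel on a standard Borel space $\Omega$, with invariant probability $\pi$. Let $(X_i)_{i\in\mathbb Z}$ be the stationary chain, $\mathbb P$ its law, and $P^*$ the kernel of its time reversal. Detailed balance means $P=P^*$. Suprema and oscillations of functions are essential ones, and $\|\cdot\|$ is the $L^2$ norm.

Let $a_n$ be the largest $a$ such that the law of $(X_0,X_n)$ dominates $a\,\pi\otimes\pi$. The strong Doeblin condition says that $a_s>0$ for some $s$. The Dobrushin coefficients are
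$$\alpha_n=\sup_A\operatorname{osc}P^n1_A,\qquad \beta_n=\sup_A\operatorname{osc}P^{*n}1_A,\qquad \delta_n=\max(\alpha_n,\beta_n).$$
They are nonincreasing and submultiplicative, and $\delta_n\le1-a_n$.

Test on a countable generating algebra and restrict to a set of full measure that neither kernel leaves. We may then assume that any two rows of $P^n$ are within $\alpha_n$ in the distance $\sup_A|\mu(A)-\nu(A)|$, and that any two rows of $P^{*n}$ are within $\beta_n$.

Let $S,T\subset\mathbb Z$ be finite and nonempty, with distance at least $n\ge1$. An *error on $S$* is a square integrable function $R_S$ of $X_S=(X_i)_{i\in S}$ with mean zero. Put
$$R_T=E[R_S\mid X_T].$$
If $R_S\ge-1$, then $R_T$ is the relative error of the law of $X_T$ under $\mathbb Q=(1+R_S)\mathbb P$. For $S=\{0\}$ and $T=\{i\}$ with $i>0$, it is the pointwise relative error of Holden (2000).

Split $S\cup T$ into maximal runs $B_1<\dots<B_N$ that belong alternately to $S$ and to $T$. These are the *blocks*. Define
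$$\|R\|_B=\big\|E[R^2\mid X_B]\big\|_\infty^{1/2},\qquad \|R\|_*=\max_k\|R\|_{B_k}\le\|R\|_\infty .$$
If $R$ is a function of $X_B$, then $\|R\|_B=\|R\|_\infty$.

The variables $Y_k=X_{B_k}$ form a Markov chain, so we work in the following setting. Let $Y_1,\dots,Y_N$ be a Markov chain on standard Borel spaces, not necessarily homogeneous, with marginals $\nu_k$. Let $K_k$ be the kernel from $Y_k$ to $Y_{k+1}$, and $K_k^*$ the kernel from $Y_k$ to $Y_{k-1}$. Assume that any two rows of $K_k$ are within $\alpha$ and any two rows of $K_k^*$ are within $\beta$. Put $\delta=\max(\alpha,\beta)$. For the blocks we may take $\alpha=\alpha_n$ and $\beta=\beta_n$. Extend the chain by constants at both ends.

**Proposition.**

(i) The law of $(Y_{k-1},Y_{k+1})$ dominates $(1-\alpha-\beta)\,\nu_{k-1}\otimes\nu_{k+1}$.

(ii) If $f$ and $g$ are centred functions of the odd and the even variables respectively, then
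$$|Efg|\le2\sqrt\alpha\,\|f\|\|g\|, \tag{1}$$
$$|Efg|\le10\sqrt{\alpha\beta}\,\|f\|\|g\|. \tag{2}$$

(iii) If $\varphi$ is a function of $Y_{k+1},Y_{k+3},\dots$ with $E[\varphi^2\mid Y_{k+1}]\le1$, then almost surely
$$\operatorname{Var}\big(E[\varphi\mid Y_k,Y_{k+2},Y_{k+4},\dots]\ \big|\ Y_k\big)\le400\,\alpha\delta. \tag{3}$$

Each statement has a time-reversed version with $\alpha$ and $\beta$ interchanged. Part (i) is the Aldous–Diaconis argument. Inequality (1) is only a tool here, and combines Peyre's method with the contraction theorem of Cohen et al. (1993). It uses only the forward kernels, so it survives any change of initial law. Inequality (2) is an interlaced counterpart of the two-variable inequality of Peligrad (1983). Part (iii) is the main step. Conditioning on $Y_k$ may destroy the bound on the backward kernels, yet (3) loses no square root.

**Proof of (i).** Let $A\in\sigma(Y_{k-1})$ and $A'\in\sigma(Y_{k+1})$ have positive probability. Let $u$ and $v$ be the densities, with respect to $\nu_k$, of the laws of $Y_k$ given $A$ and given $A'$. Then $E(1-u)^+\le\alpha$ and $E(1-v)^+\le\beta$. By the Markov property,
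$$\frac{\mathbb P(A\cap A')}{\mathbb P(A)\mathbb P(A')}=Euv\ge1-E(1-u)^+-E(1-v)^+\ge1-\alpha-\beta .$$
The inequality extends from rectangles to all measurable sets.

**Proof of (ii).** For a random element $V$ and a $\sigma$-field $\mathcal G$, define $Mh(V)=E[E[h(V)\mid\mathcal G]\mid V]$. If $\operatorname{osc}Mh\le c\operatorname{osc}h$ for all bounded $h$, then
$$\operatorname{Var}E[h(V)\mid\mathcal G]\le c\operatorname{Var}h(V).$$
Indeed, $M$ is self-adjoint and nonnegative. For bounded centred $h$ of norm 1, Jensen's inequality gives $\langle h,Mh\rangle^j\le\langle h,M^jh\rangle\le c^j\operatorname{osc}h$. Let $j\to\infty$, and extend to $L^2$ by density.

This principle gives two estimates. First, for any law of $Y_k$,
$$\operatorname{Var}K_kh(Y_k)\le\alpha\operatorname{Var}h(Y_{k+1}). \tag{4}$$
Second,
$$\operatorname{Var}E[h(Y_k)\mid Y_{k-1},Y_{k+1}]\le6\alpha\beta\operatorname{Var}h(Y_k). \tag{5}$$

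To prove (5), take $0\le h\le1$, and let $H(x,z)\in[0,1]$ be the conditional expectation on the left. For almost every $x$, the integral of $H(x,\cdot)$ against $K_{k-1}K_k(x,\cdot)$ equals $K_{k-1}h(x)$. That measure is within $\alpha$ of every row $K_k(y,\cdot)$, and $K_{k-1}h$ varies by at most $\alpha$. Hence $x\mapsto\int H(x,z)K_k(y,dz)$ varies by at most $3\alpha$, outside a null set independent of $y$. Likewise $z\mapsto\int H(x,z)K_k^*(y,dx)$ varies by at most $3\beta$. Now
$$Mh(y)=\iint H(x,z)K_k^*(y,dx)K_k(y,dz).$$
For almost every $y$ these rows do not charge the two null sets. Changing $y$ in one kernel at a time gives $\operatorname{osc}Mh\le6\alpha\beta$, which proves (5).

Assume $\|f\|=\|g\|=1$. Put $\mathcal F_k=\sigma(Y_j:j\le k)$ and $D_k=E[\,\cdot\mid\mathcal F_k]-E[\,\cdot\mid\mathcal F_{k-1}]$. For even $k$, the variable $E[f\mid\mathcal F_{k+1}]$ does not involve $Y_k$. Applying (4) conditionally on $\mathcal F_{k-1}$ gives
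$$\|D_kf\|^2\le\alpha\|(D_k+D_{k+1})f\|^2. \tag{6}$$
The same holds for $g$ when $k$ is odd. Cauchy–Schwarz, applied separately to even and odd $k$, yields
$$\sum_k\|D_kf\|\|D_kg\|\le2\sqrt\alpha. \tag{7}$$
Since $Efg=\sum_kE[D_kf\,D_kg]$, this proves (1).

For (2), fix an even $k$ and put
$$u=D_kf,\quad v=D_kg,\quad F=(D_k+D_{k+1})f,\quad G=(D_{k-1}+D_k)g.$$
Then $F$ involves only odd variables and $G$ only even ones. Let $\mathcal G=\sigma(Y_{k-1},Y_k)$ and $\bar u=E[u\mid\mathcal G]=E[F\mid\mathcal G]$.

Given $\mathcal G$, the sequence $Y_{k-2},Y_{k-3},\dots$ is a Markov chain with the backward kernels. The variable $u$ depends on its odd members and $v$ on its even members. The reversed form of (1) therefore gives
$$|Euv-E\bar uv|\le2\sqrt\beta\,\|u\|\|v\|. \tag{8}$$

Since $E[\bar u\mid\mathcal F_{k-1}]=E[F\mid Y_{k-1}]=0$, we have $E\bar uv=E\bar uG$. Write $E[G\mid\mathcal G]=G_0+G_1$, where $G_0=E[G\mid Y_k]$. The variable $G$ does not involve $Y_{k-1}$, so the reversed form of (4), applied given $Y_k$, shows that $\|G_1\|\le\sqrt\beta\,\|G-G_0\|$. Also $\|\bar u\|\le\sqrt\alpha\,\|F\|$ by (6).

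Finally, $E\bar uG_0=EFG_0$. Conditioning $G_0$ on all the odd variables is the same as conditioning on $Y_{k-1},Y_{k+1}$, so (5) applies. Altogether,
$$|E\bar uv|\le\sqrt{\alpha\beta}\,\|F\|\big(\|G-G_0\|+\sqrt6\,\|G_0\|\big)\le\sqrt{7\alpha\beta}\,\|F\|\|G\|.$$
The products $\|F\|\|G\|$ sum to at most 1 over even $k$. For odd $k$, interchange $f$ and $g$. With (7) and (8) we get $|Efg|\le(4+2\sqrt7)\sqrt{\alpha\beta}$, which proves (2).

**Proof of (iii).** Write $E_y$ for expectation given $Y_k=y$, and put $\mu=K_k(y,\cdot)$ and $\nu=\nu_{k+1}$. We discard a null set of $y$ so that two things hold:

- $E[\varphi^2\mid Y_{k+1}=x]\le1$ for $\mu$-almost every $x$;
- the conditional law of $Y_{k+2}$ dominates $(1-2\delta)\nu_{k+2}$, which is possible by (i).

Let $g$ be a bounded function of $Y_{k+2},Y_{k+4},\dots$ with $E_yg=0$ and $E_yg^2=1$. It suffices to prove $|E_y\varphi g|\le20\sqrt{\alpha\delta}$. For $\delta>1/40$ this follows from (1).

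Assume $\delta\le1/40$, and put $\theta=(1-2\delta)^{-1/2}<1.03$. Then $Eg^2\le\theta^2$. Let $m(x)$ and $\sigma^2(x)$ be the mean and variance of $g$ given $Y_{k+1}=x$. By (1), applied to the chain started at $x$,
$$|E[\varphi g\mid Y_{k+1}=x]|\le2\sqrt\alpha\,\sigma(x)+|m(x)|. \tag{9}$$

Let $\tau=|\mu-\nu|=\tau_++\tau_-$. Here $\tau_+\le\mu$, $\tau_-\le\nu$, and each has mass at most $\alpha$. By (4),
$$\int m^2\,d\mu\le\alpha,\qquad \int(m-Eg)^2\,d\nu\le\alpha\operatorname{Var}g .$$
Cauchy–Schwarz now gives
$$\int\sigma\,d\tau\le(1+\theta)\sqrt\alpha,\qquad \int|m|\,d\tau\le\alpha+\alpha\sqrt{\operatorname{Var}g}+\alpha|Eg|\le(1+\sqrt2\,\theta)\alpha\le2.5\,\alpha .$$
In particular $|Eg|=|\int m\,d(\nu-\mu)|\le2.5\alpha$.

Integrating (9) against $\tau$ gives $|E_y\varphi g-E\varphi g|\le6.6\alpha$. Under the unconditioned law, (2) gives $|E\varphi g|\le10.3\sqrt{\alpha\beta}+2.5\alpha$. The sum of these two bounds is at most $20\sqrt{\alpha\delta}$. □

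## 3. Under the strong Doeblin condition

**Theorem 1.** For every stationary Markov chain as in Section 2, all finite $S,T$ at distance at least $n$, every error $R_S$ and every block $B$ of $T$,
$$\|R_T\|_B\le40\,\delta_n\|R_S\|_*. \tag{10}$$
The smallest constant $\kappa_n$ that can replace $40\delta_n$ for a given chain satisfies
$$\delta_n/2\le\kappa_n\le40\,\delta_n .$$
In particular, the strong Doeblin condition implies
$$\|R_T\|_B\le40\,(1-a_s)^{\lfloor n/s\rfloor}\|R_S\|_*. \tag{11}$$

If the strong Doeblin condition fails, there is a set $A$ with $0<\pi(A)<1$ such that the error $R_{\{0\}}=1_A(X_0)/\pi(A)-1$ satisfies
$$\|R_{\{i\}}\|_\infty=\|R_{\{0\}}\|_\infty \tag{12}$$
for all $i>0$, or for all $i<0$.

Thus $\kappa_n\to0$ exactly when the strong Doeblin condition holds. For $S=\{0\}$ and $T=\{n\}$, inequality (11) is Holden's geometric bound up to the factor 40. His constant 1 is better in that case. It is not valid for general sets, as Example 1 shows, and we have not optimised the constant 40.

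Under detailed balance, (12) holds in both directions. It sharpens Holden's converse, since the error does not decrease at all. Without detailed balance both directions must be considered, even for normal kernels; see Example 3.

When $S$ has several blocks, $\|R_S\|_*$ can be finite although $R_S$ is unbounded. The coefficient $\delta_n$ can also be much smaller than $1-a_n$. The chain on $m$ points that jumps uniformly to a different point has $a_1=0$ and $\delta_1=1/(m-1)$.

**Proof.** Write $f=R_S$, $\delta=\delta_n$ and $B=B_k$, and assume $\|f\|_*=1$. Jensen's inequality gives $\|R_T\|_B\le1$, so we may assume $\delta\le1/40$. Put $\theta^2=(1-2\delta)^{-1}\le20/19$.

Regard $f=f(l,r)$ as a function of the left part $l=(Y_j)_{j<k}$ and the right part $r=(Y_j)_{j>k}$. Let $\lambda_-,\lambda_+$ be the unconditional laws of these parts. Given $Y_k=y$ they are independent, with laws $\mu_-,\mu_+$, and $\mu_\pm$ is within $\delta$ of $\lambda_\pm$. All statements below hold for almost every $y$.

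Given $Y_{k+1}$, the left part is independent of the right part. By Proposition (i), its conditional law dominates $\theta^{-2}\lambda_-$. Since $E[f^2\mid Y_{k+1}]\le1$,
$$\int\lambda_-(dl)\,E[f(l,r)^2\mid Y_{k+1}]\le\theta^2, \tag{13}$$
where the expectation is over $r$. The same holds with left and right interchanged. Together with $E_yf^2\le1$, this shows that
$$\int f^2\le\theta^2\quad\text{under each of the four products }\{\mu_-,\lambda_-\}\otimes\{\mu_+,\lambda_+\}. \tag{14}$$

Put
$$\varphi(r)=\int f(l,r)\,\lambda_-(dl),\qquad \chi(r)=\int f(l,r)\,(\mu_--\lambda_-)(dl).$$
Both are functions of the blocks of $S$ to the right of $B$. By (13), $E[\varphi^2\mid Y_{k+1}]\le\theta^2$. The measure $|\mu_--\lambda_-|$ has mass at most $2\delta$ and is dominated by $\mu_-+\lambda_-$. Cauchy–Schwarz and (14) therefore give
$$E_y\chi^2\le4\theta^2\delta. \tag{15}$$

Use the decomposition of Hoeffding (1948) in $L^2(\mu_-\otimes\mu_+)$:
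$$f=f_0+f_-+f_++f_\times .$$
Here $f_0=E_yf$, the terms $f_\pm$ are centred functions of one side, and $f_\times$ is centred in each side separately. In particular $f_0+f_+=\varphi+\chi$.

Let $C_\pm$ denote conditional expectation under $\mu_\pm$ given the blocks of $T$ on that side. Given $Y_k=y$, we have $R_T=(C_-\otimes C_+)f$, and the images of the four terms are orthogonal. By (1) and its reversal, $C_\pm$ has norm at most $2\sqrt\delta$ on centred functions of the blocks of $S$. We bound the four images in turn.

The tensor product bound gives
$$\|(C_-\otimes C_+)f_\times\|\le4\delta .$$

Apply (3) to $\varphi/\theta$, and apply (1) and (15) to $\chi$. This gives
$$\|C_+f_+\|\le20\theta\delta+2\sqrt\delta\cdot2\theta\sqrt\delta=24\theta\delta .$$
The same bound holds for $C_-f_-$.

For the constant term, put $c_0=\int f\,d(\lambda_-\otimes\lambda_+)$ and $U_\pm=\mu_\pm-\lambda_\pm$. Then
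$$f_0-c_0=\int f\,d\big(\lambda_-\otimes U_++U_-\otimes\lambda_++U_-\otimes U_+\big).$$
The first term is the integral of $E[\varphi\mid Y_{k+1}=x]$ against $K_k(y,dx)-\nu_{k+1}(dx)$, so its modulus is at most $2\theta\delta$. The second is symmetric. The measure $|U_-|\otimes|U_+|$ has mass at most $4\delta^2$, so Cauchy–Schwarz and (14) bound the third by $4\theta\delta$. Hence $|f_0-c_0|\le8\theta\delta$. The number $c_0$ does not depend on $y$, and $f_0$ has mean zero as a function of $y$. Thus $|c_0|\le8\theta\delta$ and $|f_0|\le16\theta\delta$.

Adding the squares,
$$E_yR_T^2\le(16^2+2\cdot24^2+4^2)\,\theta^2\delta^2=1424\,\theta^2\delta^2\le(40\delta)^2 .$$
This proves (10). Inequality (11) follows from $\delta_n\le\delta_s^{\lfloor n/s\rfloor}$.

For the lower bound take $S=\{0\}$ and $R_S=1_A(X_0)-\pi(A)$, so that $\|R_S\|_*\le1$. Then $\|R_{\{n\}}\|_\infty\ge\frac12\operatorname{osc}P^{*n}1_A$ and $\|R_{\{-n\}}\|_\infty\ge\frac12\operatorname{osc}P^n1_A$. Taking suprema over $A$ gives $\kappa_n\ge\delta_n/2$.

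Now suppose that the strong Doeblin condition fails. Proposition (i) gives $a_{2n}\ge1-\alpha_n-\beta_n$. By submultiplicativity, one of the sequences $\alpha_n$, $\beta_n$ is identically 1. Let $K$ be the corresponding kernel, $P$ or $P^*$. It suffices to find $A$ with
$$\sup K^i1_A=1,\qquad\inf K^i1_A=0\qquad\text{for all }i\ge1. \tag{16}$$
There are two cases.

First suppose that for every $i$ and every $\eta>0$ there is a set $F$ with $\pi(F)<\eta$ and $\sup K^i1_F>1-\eta$. We use the category argument of del Junco and Rosenblatt (1979). The measurable sets modulo null sets form a complete metric space under $\pi(A\triangle A')$. The conditions $\sup K^i1_A>1-1/j$ and $\inf K^i1_A<1/j$ define open subsets, because $K^i$ is continuous on $L^1(\pi)$. These subsets are dense, as one sees by replacing $A$ with $A\cup F$ or $A\setminus F$. Baire's theorem gives (16).

Otherwise there are $i$ and $\eta>0$ such that $K^i1_F\le1-\eta$ almost everywhere whenever $\pi(F)<\eta$. Removing a null set as in Section 2, we may assume that this holds everywhere. This is Doeblin's condition. It implies that, for some $d\ge1$, $K^{dm}(x,F)$ converges as $m\to\infty$, uniformly in $x$ and $F$ (Doob 1953, Chapter V, §5).

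If every limit were almost everywhere constant in $x$, the Dobrushin coefficients of $K$ would tend to zero. So some limit $h$ is nonconstant, and $K^dh=h$. Stationarity gives $E(h(X_0)-h(X_d))^2=0$. A level set $A$ of $h$ therefore satisfies $K^d1_A=1_A$ and $0<\pi(A)<1$. The oscillation of $K^i1_A$ is nonincreasing in $i$ and equals 1 at multiples of $d$. This proves (16). □

## 4. Without the strong Doeblin condition

A chain can converge in the relative supremum norm, forward in time, without satisfying the strong Doeblin condition. For such chains the estimate survives on the last block.

**Theorem 2.** Let $S,T$ be finite sets at distance at least $n$, and let $B$ be a block of $T$ that lies after all of $S$. Then every error $R_S$ satisfies
$$\|R_T\|_B\le21\sqrt{\beta_n\delta_n}\,\|R_S\|_*. \tag{17}$$
The following are equivalent.

(a) For every bounded error at time 0, $\|R_{\{i\}}\|_\infty\to0$ as $i\to+\infty$.

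(b) $\beta_s<1$ for some $s$.

(c) There are $C<\infty$ and $t<1$ such that $\|R_T\|_B\le Ct^n\|R_S\|_*$ for all $n,S,T,B,R_S$ as above.

The equivalence of (a) and (b) belongs to the two-time theory cited in the Introduction. Statement (c) adds that this convergence is automatically uniform over interlaced sets. When $\alpha_n=1$, the bound (17) has order $\sqrt{\beta_n}$. Example 2 shows that the square root cannot be removed.

**Proof.** Assume $\|R_S\|_*=1$, and let $B=B_N$. The function $\ell(Y_{N-1})=E[R_S\mid Y_{N-1}]$ is centred and bounded by 1. Hence $|E[R_T\mid Y_N]|=|K_N^*\ell(Y_N)|\le2\beta_n$. The reversed form of (3) gives $\operatorname{Var}(R_T\mid Y_N)\le400\beta_n\delta_n$. Thus $E[R_T^2\mid Y_N]\le404\beta_n\delta_n$, which proves (17).

Now (b) implies (c) by submultiplicativity, and (c) contains (a). If (b) fails, then (16) holds with $K=P^*$, so (a) fails. □

## 5. Other norms

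**Corollary 1.** In the setting of Theorem 1, let $R_S$ be bounded and $2\le q<\infty$. Then
$$\big\|E[|R_T|^q\mid X_B]\big\|_\infty^{1/q}\le(40\delta_n)^{2/q}\|R_S\|_\infty. \tag{18}$$
If instead $R_S\ge-1$ and $\mathbb Q=(1+R_S)\mathbb P$, then for $A\in\sigma(X_B)$ and $A'\in\sigma(X_T)$ with $\mathbb P(A\cap A')>0$,
$$\left|\frac{\mathbb Q(A\cap A')}{\mathbb P(A\cap A')}-1\right|\le\frac{40\,\delta_n\|R_S\|_*}{\mathbb P(A'\mid A)^{1/2}}. \tag{19}$$

The right side of (19) does not involve $\mathbb P(A)$. An unconditional mean square bound would give an additional factor $\mathbb P(A)^{-1/2}$.

**Proof.** For (18), use $|R_T|^q\le\|R_S\|_\infty^{q-2}R_T^2$ and (10). For (19), use
$$|E[R_T1_{A\cap A'}]|\le E[R_T^21_A]^{1/2}\,\mathbb P(A\cap A')^{1/2}$$
and $E[R_T^21_A]\le\|R_T\|_B^2\,\mathbb P(A)$. □

## 6. The spectrum

Let $r$ and $r^*$ be the spectral radii of $P$ and $P^*$ on the centred functions in $L^\infty(\pi)$. They determine the exact rate in Theorem 1.

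**Corollary 2.** For every chain as in Section 2, $\lim_n\kappa_n^{1/n}=\max(r,r^*)$.

Under detailed balance, the worst rate over all interlaced sets is therefore the rate of the ordinary relative supremum norm.

**Proof.** On centred bounded functions, the norm of $P^n$ lies between $\alpha_n/2$ and $2\alpha_n$. The norm of $P^{*n}$ lies between $\beta_n/2$ and $2\beta_n$. Apply the spectral radius formula and Theorem 1. □

## 7. Examples

**Example 1.** This example shows that the norm in Theorem 1 cannot be strengthened in either of the two obvious ways. Let $\pi$ be uniform on $(0,1)$, let $0<t<1$, and put $P(x,\cdot)=t\,1_{\{x\in\cdot\}}+(1-t)\pi$. The chain is reversible, and $\delta_n=1-a_n=t^n$.

Take $S=\{0\}$, $T=\{-n,n\}$ and $R_S=\operatorname{sign}(X_0-1/2)$. The event $X_{-n}=X_n$ has probability $t^{2n}$. On it $X_0=X_n$ almost surely, so $|R_T|=1$. Hence the supremum over two blocks does not decay. Moreover $E|R_T|^q\ge\delta_n^2$, so the exponent $2/q$ in (18) is optimal.

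Next take $S=\{-n,n\}$ and $T=\{0\}$. Let $R_S$ be the centred indicator of the event that $X_{-n}$ or $X_n$ lies in $A$. As $\pi(A)\to0$, we get $\|R_T\|_\infty\to2t^n-t^{2n}$, while $\|R_S\|_*\le1$. The constant in (10) is thus at least 2.

**Example 2.** We add a sign to the residual lifetime chain. Let $\Omega=\{0,1,\dots\}\times\{-1,1\}$ and $\pi(x,\sigma)=(1-t)t^x/2$. The chain moves from $(x,\sigma)$ to $(x-1,\sigma)$ if $x\ge1$, and draws a new state from $\pi$ if $x=0$. The reversed chain moves to $(x+1,\sigma)$ with probability $t$, and otherwise to a uniform choice of $(0,\pm1)$. Thus $\beta_n=t^n$ and $\alpha_n=1$.

Write $X_i=(x_i,\sigma_i)$, and take $S=\{0\}$, $R_S=\sigma_0$, $T=\{-n,n\}$ and $B=\{n\}$. Then $E[R_S\mid X_{-n}]=\sigma_{-n}1_{\{x_{-n}\ge n\}}$. It follows that $\|R_T\|_B^2\ge ER_T^2\ge t^n=\beta_n$. So (17) has the right order for every $n$.

**Example 3.** We construct a chain with $PP^*=P^*P$ that converges in the relative supremum norm, forward in time, but violates the strong Doeblin condition. Detailed balance therefore cannot be weakened to normality in Holden's converse.

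Let $\Omega_0=\{o\}$. For $j\ge1$, let $\Omega_j$ be a directed cycle of length $3j$, with successor map $x\mapsto x^+$. Let $\Omega$ be the disjoint union of these levels. Choose $\pi$ with $\pi(\Omega_j)=2^{-j-1}$ for $j\ge0$. On $\Omega_j$, let $\pi(x^+)/\pi(x)$ equal 16 along $j$ consecutive edges and $1/4$ along the other $2j$. Put $w_j=\pi(\Omega_0\cup\dots\cup\Omega_j)=1-2^{-j-1}$.

On $L^2(\Omega_j,\pi)$ define
$$U_jf(x)=\tfrac14\sqrt{\pi(x^+)/\pi(x)}\,f(x^+).$$
Then $4U_j$ is unitary. The functions $u_j=U_j1$ and $u_j^*=U_j^*1$ take values in $\{1,1/8\}$ and $\{1/16,1/2\}$ respectively. Extend functions and matrices on $\Omega_j$ by zero.

Let $b_j$ equal $(w_{j-1}w_j)^{-1/2}$ on the earlier levels, $c_j=(w_j+\sqrt{w_{j-1}w_j})^{-1}$ on $\Omega_j$, and zero on the later levels. Direct calculation gives $\pi(b_j)=1$ and $\pi(b_j^2)=2c_j$. Hence $J_jf=f-\pi(f)b_j$ is an isometry from $L^2(\Omega_j,\pi)$ into the centred functions. The ranges are mutually orthogonal, since $J_jf$ is constant on the earlier levels. Therefore
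$$Pf=\pi(f)+\sum_{j\ge1}w_{j-1}J_jU_jJ_j^*f$$
defines a normal operator with $P1=P^*1=1$. Its entries are given by
$$\frac{P(x,y)}{\pi(y)}=1+\sum_{j\ge1}w_{j-1}\Big\{\frac{U_j(x,y)}{\pi(y)}-b_j(x)u_j^*(y)-u_j(x)b_j(y)+\pi(u_j)b_j(x)b_j(y)\Big\}.$$

Negative terms occur only when $j$ is the larger of the levels of $x$ and $y$. They total at most 1 in modulus, because $w_{j-1}b_j$ is at most 1 on the earlier levels and at most $1/2$ on $\Omega_j$. Thus $P$ is a Markov kernel with invariant law $\pi$, and $P(x,y)\ge w_{j-1}U_j(x,y)$.

Since $u_j^*\le1/2$, we have $P(o,y)/\pi(y)\ge1/2$. Hence $P^*(y,o)\ge1/4$ for every $y$, so $\beta_1\le3/4$ and the chain converges by Theorem 2.

On the other hand, start at the first of the $j$ edges with ratio 16. For $j\ge n$, the chain is in $\Omega_j$ after $n$ steps with probability at least $(1-2^{-j})^n$. This tends to 1 as $j\to\infty$, while $\pi(\Omega_j)\to0$. So $\alpha_n=1$ and $a_n=0$ for every $n$.
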